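# Identification of sample selection models with an unknown Archimedean copula

Claude

*Autonomous unpublished manuscript*

## Abstract

Copula corrections for non-random sample selection require the analyst to name a copula family. We ask whether it is enough to assume that the copula is Archimedean. The outcome has an unknown continuous distribution, the generator is strict and strictly convex but otherwise unknown, and a unit is selected when a latent variable exceeds a threshold moved by an excluded instrument. We prove that any three selection probabilities identify the outcome distribution if the true copula is a Frank copula, is the independence copula, or satisfies a monotonicity condition in its lower tail. The condition covers the Clayton, Joe, Gumbel and AMH copulae and is not imposed on competing models. Any interval of selection probabilities suffices for every generator in the class. Two probabilities suffice when a certain ratio of generator values is an integer, and for the Frank and independence copulae only then. Under the tail condition a minimum distance estimator is uniformly consistent. If the monotonicity is global and the outcome has a positive continuous density, three latent quantiles can be estimated at rate $\sqrt n$. For copulae reflected in the selection variable, identification fails whenever the selection probabilities stay away from one.

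**Key Words:** Archimedean copula, discrete instrument, exclusion restriction, non-random sample selection, nonparametric identification, selection bias.

## 1 Introduction

When an outcome is recorded only for units that select themselves into a sample, its population distribution is in general only bounded by the data (Manski, 1989). A selection model restores identification by restricting the dependence between selection and outcome. Its conclusions are then as credible as that restriction.

Heckman (1979) used joint normality. Smith (2003) replaced it by parametric Archimedean copulae, and Wojtyś and Marra (2015) combined these with generalized additive models. Wojtyś and Marra write the selection bias in terms of the Archimedean generator $\varphi$, list five families from which $\varphi$ may be chosen, and also allow rotated versions. Their formula suggests a question: does the generator have to be chosen at all, or do the data determine the bias?

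The main identification results that avoid a parametric copula do not settle this. Identification at infinity needs selection probabilities that approach one (Chamberlain, 1986). Arellano and Bonhomme (2017) dispense with that requirement when the instrument varies continuously and all candidate copulae are real analytic. Their argument uses analytic continuation, and their estimator uses a parametric copula. Chernozhukov, Fernández-Val and Luo (2018) need only a binary instrument, but assume that a local Gaussian correlation is the same at both of its values.

The closest work concerns dependent censoring. Hiabu, Lo and Wilke (2023) identify the parameter of a given Archimedean family from exclusion restrictions. Tedesco (2026) identifies the whole generator from one excluded covariate, under a slope condition when that covariate is categorical. In censoring models the value of the copula is an observed survival probability, so the generator is evaluated at a known argument. In a selection model we observe only the difference between the outcome margin and the copula, and both terms are unknown.

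We show that this difference is enough. For each of the five families of Wojtyś and Marra, any three selection probabilities determine the outcome distribution within a nonparametric class of Archimedean models. The probabilities may be close together and far from one, and competing generators need not be differentiable. Two probabilities do not suffice in general. To our knowledge, these are the first identification results for a selection model with an unknown generator, an unknown margin and a finitely supported instrument.

Section 2 sets out the model. Section 3 treats identification, and Section 4 estimation. Section 5 lists what remains open. The lemmas are proved in Appendix B.

## 2 Archimedean sample selection model

### 2.1 Observed distributions

We work conditionally on the predictors ${\bf x}^{(2)}$ of the outcome equation, so every object below may depend on them. Let $\Psi$ be the set of continuous, decreasing, strictly convex functions $\psi:[0,\infty)\to(0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$. Each $\psi\in\Psi$ defines a generator $\varphi=\psi^{-1}$ and a copula
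$$C(u,v)=\psi\big(\varphi(u)+\varphi(v)\big).$$
Let $(U,V)$ have distribution function $C$ and be independent of an instrument $Z$. For a continuous distribution function $F$, put
$$Y_2^*=F^{-1}(V),\qquad Y_1=\mathbb 1\big(U>u(Z)\big),\qquad Y_2=Y_2^*Y_1 .$$
We observe $(Y_1,Y_2,Z)$. In Wojtyś and Marra (2015), $u(Z)=\Phi(-\eta_1)$ and $F$ belongs to an exponential family with additive natural parameter $\eta_2$. We need neither restriction.

The non-selection probability $u(Z)=\mathbb P(Y_1=0\mid Z)$ is observable. We assume that it lies in $(0,1)$, and write $\mathcal U$ for its support in $(0,1)$. The remaining information in the data is
$$G_u(y)=\mathbb P\big(Y_1=1,\,Y_2\le y\mid u(Z)=u\big)=g_u(F(y)),\qquad g_u(v)=v-C(u,v),\tag{1}$$
for $u\in\mathcal U$. By strict convexity,
$$t\mapsto\psi(t)-\psi(t+s)\ \text{ is strictly decreasing for every } s>0.\tag{2}$$
Hence $g_u$ is an increasing homeomorphism of $[0,1]$ onto $[0,1-u]$.

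A pair $(\tilde\psi,\tilde F)$, with $\tilde\psi\in\Psi$ and $\tilde F$ a continuous distribution function, is *equivalent* to $(\psi,F)$ if it gives the same $G_u$ for all $u\in\mathcal U$. Objects derived from it carry a tilde. We call $F$ *identified* if $\tilde F=F$ for every equivalent pair, and similarly for $C$. When $F$ is identified, so are its mean (if it exists), the predictor $\eta_2({\bf x}^{(2)})$ and the selection bias $\mathbb E(Y_2^*\mid Y_1=1,Z)-\mathbb E(Y_2^*)$.

### 2.2 Relative local dependence

Where $\psi$ has four derivatives and $\psi''>0$, define
$$R(t)=\frac{(\log\psi'')''(t)}{\psi''(t)} .$$
This is the relative local dependence of Sukeda and Sei (2024), evaluated on the curve $\varphi(u)+\varphi(v)=t$. They note that it is constant for the Frank copula. We use two alternative assumptions, both on the true copula only.

**A1.** For some $t_0\ge0$, $\psi$ is four times continuously differentiable on $(t_0,\infty)$, with $\psi''>0$ and $R$ strictly monotone there.

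**A2.** $C$ is a Frank copula or the independence copula.

| Family | $\psi(t)$ | $R(t)$ | Assumption |
|---|---|---|---|
| Clayton, $\theta>0$ | $(1+t)^{-a}$ | $\dfrac{\theta(1+2\theta)}{(1+\theta)\psi(t)}$ | A1, $t_0=0$ |
| Joe, $\theta>1$ | $1-(1-x)^a$ | $\dfrac{2-a-a(1-x)^2/(1-ax)^2}{a(1-x)^a(1-ax)}$ | A1, $t_0=0$ |
| AMH, $\theta\in[-1,1)\setminus\{0\}$ | $\dfrac{1-\theta}{e^t-\theta}$ | $\dfrac{\theta(m^3+3m)}{1-\theta}$, $\ m=\dfrac{1-\theta x}{1+\theta x}$ | A1, $t_0=0$ |
| Gumbel, $\theta>1$ | $\exp(-t^a)$ | $\exp(t^a)\,\rho(t^a)$, $\rho$ rational | A1, $t_0$ large |
| Frank, $\theta\ne0$ | $-a\log\{1-(1-e^{-\theta})x\}$ | $2\theta$ | A2 |

*Table 1. Here $a=1/\theta$ and $x=e^{-t}$. The omitted parameter values give independence or a Clayton copula.*

The assumptions extend well beyond Table 1. One of them holds for every $\psi\in\Psi$ that is analytic on $(0,\infty)$ and is given by a finite real formula in arithmetic operations, exponentials and logarithms. Appendix A proves this and verifies the table.

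## 3 Identification theory

### 3.1 Three values of the instrument

**Theorem 1.** *If $\mathcal U$ has at least three points and A1 or A2 holds, then $F$ is identified.*

Fix $u_1>u_2>u_3$ in $\mathcal U$ and let $s_j=\varphi(u_j)$, so that $0<s_1<s_2<s_3$. For any Archimedean copula, the maps $v\mapsto C(u_j,v)$ commute. At a given outcome value, this yields three equations for the three unknown images of that value. The equations involve
$$K^t(r,s)=\psi(t)-\psi(t+r)-\psi(t+s)+\psi(t+r+s),\qquad r,s\in[0,\infty].$$
The first lemma shows that they have only one nontrivial solution.

**Lemma 1.** *Assume A1 and let $t\ge t_0$. The only solutions $\mathbf r\in[0,\infty]^3$ of*
$$K^t(r_i,s_j)=K^t(r_j,s_i),\qquad 1\le i<j\le3,\tag{3}$$
*are $\mathbf r=\mathbf 0$ and $\mathbf r=\mathbf s=(s_1,s_2,s_3)$. The Jacobian of the system at $\mathbf s$ is nonsingular.*

The second lemma carries this uniqueness from the lower tail to the whole distribution.

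**Lemma 2.** *Assume A1. Let $\Lambda$ be a continuous nondecreasing map of $[0,1]$ onto itself. If the maps $T_jv=v-g_{u_j}(\Lambda(v))$, $j=1,2,3$, send $[0,1]$ into itself and commute, then $\Lambda$ is the identity.*

Under A2 the function $R$ is constant, and we use a different tool.

**Lemma 3.** *Let $0<\sigma_1<\sigma_2<\sigma_3$, and let $\chi$ decrease continuously and strictly from $\chi(0)=1$ to $\chi(\infty)=0$. Suppose that, for every $t\ge0$, the ratio $\{\chi(t)-\chi(t+\sigma_j)\}/\{1-\chi(\sigma_j)\}$ does not depend on $j$. Then $\chi(t+\sigma_j)=\chi(t)\chi(\sigma_j)$ for all $t$ and $j$.*

**Proof of Theorem 1.** Let $(\tilde\psi,\tilde F)$ be an equivalent pair.

Under A1, put $\Lambda=g_{u_1}^{-1}\circ\tilde g_{u_1}$. By (1), $F=\Lambda\circ\tilde F$. Since $\tilde F$ takes every value in $(0,1)$, it follows that $\tilde g_{u_j}=g_{u_j}\circ\Lambda$ for each $j$. The maps in Lemma 2 are therefore $T_j=\tilde C(u_j,\cdot)$, and they commute. Hence $\Lambda$ is the identity and $\tilde F=F$.

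Under A2, after rescaling the generator, $\psi(t)=h(e^{-t})$ with
$$h(x)=-\theta^{-1}\log(1-\kappa x),\qquad \kappa=1-e^{-\theta}.$$
For independence take $h(x)=x$ and $\kappa=0$. In both cases $h$ is a smooth increasing bijection of $[0,1]$, and $h(x)-h(x')$ is a strictly increasing function of $(x-x')/(1-\kappa x)$.

Write $\tilde\psi=h\circ\chi$ and $\sigma_j=\tilde\varphi(u_j)$, so that $\chi(\sigma_j)=e^{-s_j}$. Given $y$, let $t=\tilde\varphi(\tilde F(y))$ and $x=h^{-1}(F(y))$. The two models give $G_{u_j}(y)$ the values $h(\chi(t))-h(\chi(t+\sigma_j))$ and $h(x)-h(e^{-s_j}x)$. These agree if and only if
$$\frac{\chi(t)-\chi(t+\sigma_j)}{1-e^{-s_j}}=\frac{x\{1-\kappa\chi(t)\}}{1-\kappa x}.\tag{4}$$
The right side is free of $j$, and $t$ covers $(0,\infty)$ as $y$ varies. Lemma 3 gives $\chi(t+\sigma_j)=e^{-s_j}\chi(t)$. Thus $\tilde C(u_j,v)=h(e^{-s_j}h^{-1}(v))=C(u_j,v)$, and (1) yields $\tilde F=F$. $\square$

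**Remark.** System (3) says that a Thomsen figure closes in the web formed by the coordinate lines and the level curves of $K^t$. The link between the closure of all such figures and associativity is classical (Aczél, 1965). The special role of A2 reflects the theorem of Frank (1979) on simultaneous associativity. Lemma 1 concerns individual figures of arbitrary size, and shows that under A1 only the trivial and the symmetric ones close.

### 3.2 Binary and continuous instruments

With two values the answer depends on an arithmetic condition. Part (a) below needs no smoothness, and the analyst need not know that its hypothesis holds.

**Theorem 2.**

*(a) Let $\psi\in\Psi$. Suppose that $u_0>u_1>u_2$ belong to $\mathcal U\cup\{1\}$ and that*
$$m=\frac{\varphi(u_2)-\varphi(u_0)}{\varphi(u_1)-\varphi(u_0)}$$
*is an integer. Then $F$ is identified.*

*(b) If $\mathcal U=\{u_1,u_2\}$ with $u_1>u_2$ and A2 holds, then $F$ is identified if and only if $\varphi(u_2)/\varphi(u_1)$ is an integer.*

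The counterexamples in (b) come from the following lemma.

**Lemma 4.** *Let $0<s_1<s_2$, with $s_2/s_1$ not an integer. There is a smooth function $w\not\equiv0$ on $[0,\infty)$ such that $w(0)=w(s_1)=w(s_2)=0$, the functions $w,w',w''$ are $o(e^{-t})$, and $\{w(t)-w(t+s_j)\}/(1-e^{-s_j})$ is the same for $j=1,2$.*

**Proof of Theorem 2.** (a) For $u=1$ set $G_u\equiv0$, in agreement with (1). Let $a=\varphi(u_1)-\varphi(u_0)$ and $b=\varphi(u_2)-\varphi(u_0)=ma$, where $m\ge2$. For $x\ge\varphi(u_0)$ define
$$A(x)=\psi(x)-\psi(x+a),\qquad B(x)=\psi(x+a)-\psi(x+b).$$
By (2), $B=H\circ A$ for a strictly increasing function $H$ on $(0,u_0-u_1]$. At $x(y)=\varphi(u_0)+\varphi(F(y))$ we have
$$A(x(y))=G_{u_1}(y)-G_{u_0}(y),\qquad B(x(y))=G_{u_2}(y)-G_{u_1}(y).$$
So the data determine $H$, and an equivalent pair satisfies $\tilde B=H\circ\tilde A$. We do not yet know that $\tilde b=m\tilde a$.

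By (1), $F$ and $\tilde F$ vanish at the same points. Fix $y\in(-\infty,\infty]$ where they are positive, and put
$$x_k=x(y)+ka,\qquad\tilde x_k=\tilde x(y)+k\tilde a,\qquad w_k=\tilde\psi(\tilde x_k)-\psi(x_k),\qquad k\ge0.$$
Then $w_k\to0$, and (1) gives $w_0=w_1=\tilde F(y)-F(y)$. Moreover,
$$w_k-w_{k+1}=\tilde A(\tilde x_k)-A(x_k),\qquad w_{k+1}-w_{k+m}=\tilde B(\tilde x_k)-B(x_k)-e_k,$$
where $e_k=\tilde\psi(\tilde x_k+m\tilde a)-\tilde\psi(\tilde x_k+\tilde b)$ has the sign of $\tilde b-m\tilde a$. Choose $\varepsilon=\pm1$ with $\varepsilon(\tilde b-m\tilde a)\ge0$. As $H$ is increasing,
$$\varepsilon w_{k+1}\ge\varepsilon w_k\quad\Longrightarrow\quad\varepsilon w_{k+m}\ge\varepsilon w_{k+1}+|e_k|.\tag{5}$$

If $\sup_k\varepsilon w_k$ were positive, there would be a last index attaining it. That index is at least $1$ because $w_0=w_1$, and (5) would produce a later one. Hence $\varepsilon w_k\le0$ for all $k$.

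At $y=\infty$ we have $w_0=w_1=0$, so (5) forces $e_0=0$, that is, $\tilde b=m\tilde a$. Both signs $\varepsilon$ are therefore admissible, and $w_0=0$ for every $y$.

(b) Sufficiency is (a) with $u_0=1$. For necessity, use the notation of (4) and take $w$ from Lemma 4. Put $\chi(t)=e^{-t}+\delta w(t)$ and $\tilde\psi=h\circ\chi$. For small $\delta>0$, $\chi$ decreases strictly from $1$ to $0$. Uniformly in $t\ge0$,
$$\tilde\psi''(t)=\psi''(t)+O(\delta e^{-t}),\qquad\psi''(t)=\frac{h'(0)\,e^{-t}}{(1-\kappa e^{-t})^2}.$$
Thus $\tilde\psi\in\Psi$ for small $\delta$, and $\tilde\varphi(u_j)=s_j$.

Define the continuous distribution function $\tilde F=\tilde g_{u_1}^{-1}\circ G_{u_1}$. Then (4) holds for $j=1$. Its left side is the same for $j=2$, so $(\tilde\psi,\tilde F)$ is equivalent to $(\psi,F)$. If $\tilde F=F$, then $\tilde g_{u_1}=g_{u_1}$, which means $\chi(t+s_1)=e^{-s_1}\chi(t)$. The function $e^tw(t)$ would then be periodic and tend to zero, contradicting $w\not\equiv0$. $\square$

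**Corollary 1.** *If $F$ is identified and $\varphi(u)/\varphi(u')$ is irrational for some $u,u'\in\mathcal U$, then $C$ is identified. If $\mathcal U$ contains a nondegenerate interval, then $F$ and $C$ are identified for every $\psi\in\Psi$.*

**Proof.** If $\tilde F=F$, then $\tilde C(u,\cdot)=C(u,\cdot)$ for $u\in\mathcal U$. So the increasing function $\tau=\tilde\varphi\circ\psi$ satisfies $\tau(t+s)=\tau(t)+\tau(s)$ for $s\in\varphi(\mathcal U)$ and $t\ge0$. Each ratio $\tau(s)/s$ then equals $c=\lim_{t\to\infty}\tau(t)/t$. The continuous function $\tau(t)-ct$ has two incommensurable periods and vanishes at $0$, so it vanishes everywhere. Hence $\tilde\varphi=c\varphi$ and $\tilde C=C$.

If $\mathcal U$ contains an interval, then $\varphi(\mathcal U)$ contains three equally spaced points and two incommensurable ones. Apply Theorem 2(a) with $m=2$, and then the first statement. $\square$

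### 3.3 Rotated copulae

If the Archimedean assumption is made for $(U,1-V)$, the results above apply to $-Y_2^*$. Reflecting the selection variable has a very different effect.

**Proposition 1.** *Consider instead the class of models in which $(1-U,V)$ has the copula of some $\psi\in\Psi$. If $u_*=\inf\mathcal U>0$, then $F$ is not identified at any member of this class.*

**Proof.** Now $G_u(y)=\psi\{\varphi(1-u)+\varphi(F(y))\}$, where $\varphi(1-u)\ge s_*=\varphi(1-u_*)>0$. Let $\tilde\psi=\psi$ on $[s_*,\infty)$. On $[0,s_*]$ let $\tilde\psi$ be the average of $\psi$ and its chord. The slope of the chord is below the left derivative of $\psi$ at $s_*$, so $\tilde\psi\in\Psi$. With $\tilde F=\tilde\psi\circ\varphi\circ F$, every $G_u$ is unchanged. However, $\tilde F>F$ wherever $1-u_*<F<1$. $\square$

## 4 Estimation and asymptotic theory

Suppose that we have $n$ independent observations. Let $Z$ take the values $1,2,3$ with positive probabilities, and let $u_j=u(j)$ satisfy $u_1>u_2>u_3$. Write $\hat G_j(y)$ for the proportion of units in group $j$ with $Y_1=1$ and $Y_2\le y$.

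Our first estimator is any $(\hat\psi,\hat F,\hat u_1,\hat u_2,\hat u_3)$ that minimizes, to within $1/n$,
$$\max_j\ \sup_y\ \big|\hat g_{\hat u_j}(\hat F(y))-\hat G_j(y)\big|\tag{6}$$
over $\hat\psi\in\Psi$, continuous distribution functions $\hat F$ and $\hat u_j\in(0,1)$. No penalty or sieve is used.

The second targets the latent quantiles $q_j=F^{-1}(u_j)$. Let
$$S_j(y)=\mathbb P(Y_1=1,\,Y_2>y\mid Z=j),\qquad M(y_1,y_2,y_3)=\big(S_j(y_i)-S_i(y_j)\big)_{i<j},$$
and let $\hat M$ be the empirical version of $M$. Take a compact neighbourhood $\mathcal Q$ of $\mathbf q=(q_1,q_2,q_3)$ on which $F(y_1)<1$. Let $\hat{\mathbf q}$ minimize $\|\hat M\|$ over $\mathcal Q$ to within $1/n$. This does not involve estimating the generator.

**Theorem 3.**

*(a) Under A1, $\sup_y|\hat F(y)-F(y)|\to0$ almost surely.*

*(b) Suppose that A1 holds with $t_0=0$ and that $F$ has a positive derivative at each $q_j$. Then the Jacobian $J$ of $M$ at $\mathbf q$ is nonsingular, and*
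$$\sqrt n\,(\hat{\mathbf q}-\mathbf q)\ \xrightarrow{d}\ N\big(0,\ J^{-1}\Sigma J^{-\mathsf T}\big),$$
*where $\Sigma$ is the asymptotic covariance matrix of $\sqrt n\,\hat M(\mathbf q)$.*

**Proof.** (a) Work on the Glivenko–Cantelli event, on which $\hat G_j\to G_{u_j}$ uniformly. The true model is admissible in (6), so $\hat g_{\hat u_j}\circ\hat F\to G_{u_j}$ uniformly.

The maps $\hat C(\hat u_j,\cdot)$ are commuting 1-Lipschitz maps of $[0,1]$ into itself. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which they converge uniformly to commuting maps $T_j$. The functions $\bar g_j(v)=v-T_jv$ are continuous and nondecreasing. Along that subsequence,
$$\sup_y\big|\bar g_j(\hat F(y))-g_{u_j}(F(y))\big|\to0.\tag{7}$$
Letting $y\to\pm\infty$ shows that $\bar g_1$ maps $[0,1]$ onto $[0,1-u_1]$. Put $\Lambda=g_{u_1}^{-1}\circ\bar g_1$. By (7) with $j=1$, $\Lambda\circ\hat F\to F$ uniformly. Every $\hat F$ takes all values in $(0,1)$, so (7) now gives $\bar g_j=g_{u_j}\circ\Lambda$ for each $j$. By Lemma 2, $\Lambda$ is the identity. Thus $\hat F\to F$ uniformly along the subsequence, and hence along the whole sequence.

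(b) We have $S_j(y)=K^0(\varphi(F(y)),s_j)$. By Lemma 1 and the chain rule, $\mathbf q$ is the only zero of $M$ in $\mathcal Q$, and $J$ is nonsingular.

The rest is the standard argument of Pakes and Pollard (1989). By Donsker's theorem, $\sqrt n(\hat M-M)$ converges weakly in the supremum norm to a Gaussian process with continuous paths. Hence
$$\|M(\hat{\mathbf q})\|\le2\sup\|\hat M-M\|+1/n=O_P(n^{-1/2}).$$
Compactness gives $\hat{\mathbf q}\to\mathbf q$ in probability, and nonsingularity gives $\hat{\mathbf q}-\mathbf q=O_P(n^{-1/2})$. Uniformly on neighbourhoods of radius $O(n^{-1/2})$,
$$\hat M(\mathbf y)=\hat M(\mathbf q)+J(\mathbf y-\mathbf q)+o_P(n^{-1/2}).$$
Comparison with the point $\mathbf q-J^{-1}\hat M(\mathbf q)$ shows that $\hat M(\hat{\mathbf q})=o_P(n^{-1/2})$. Therefore $\hat{\mathbf q}-\mathbf q=-J^{-1}\hat M(\mathbf q)+o_P(n^{-1/2})$. $\square$

**Remark.** The proof of (a) shows that under A1 the distribution $F$ depends continuously on the observed distributions. At independence it is identified but this continuity fails. Take $0<c<u_3$ and $\psi_k(t)=(1-c)e^{-t}+ce^{-t/k}$. As $k\to\infty$,
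$$\psi_k(t)-\psi_k(t+\varphi_k(u_j))\to(1-u_j)e^{-t}$$
uniformly in $t$. Choose $F_k$ to reproduce $G_{u_1}=(1-u_1)F$. Then all three observed functions converge uniformly to the true ones, while $F_k\to c+(1-c)F$ wherever $F>0$.

## 5 Discussion

For the five unrotated Archimedean families of Wojtyś and Marra (2015), a three-valued instrument determines the selection bias of a continuous outcome. Neither the copula family nor the exponential family has to be specified. Several limitations remain.

- We have not proved that three values suffice for every $\psi\in\Psi$, and we know of no counterexample. The generators left open are those that are irregular in the tail, those whose $R$ is not eventually strictly monotone or constant, and those that have the Frank or independence form only in the tail.
- The integer condition of Theorem 2 is exceptional and should not be relied on in practice. Its necessity for a binary instrument is proved only under A2.
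- Theorem 3(a) gives no rate, and Theorem 3(b) covers three quantiles and excludes the Gumbel and Frank copulae. The proof of Lemma 1 shows that $J$ is close to singular when $R$ is nearly constant or the $u_j$ are close together. We have not studied finite-sample performance.
- Proposition 1 shows that the rotations of a copula are not interchangeable. After reflection in the selection variable, the Archimedean assumption alone does not identify $F$, even with a continuous instrument, if the selection probabilities stay away from one.

## Appendix A. Verification of the assumptions

The Clayton and Frank entries of Table 1 appear in Sukeda and Sei (2024). For the Joe, AMH and Gumbel families, $\psi''$ equals, respectively,
$$ax(1-x)^{a-2}(1-ax),\qquad\frac{(1-\theta)e^t(e^t+\theta)}{(e^t-\theta)^3},\qquad at^{a-2}(at^a+1-a)e^{-t^a}.$$
The entries follow by differentiation. For Joe, the numerator of $R$ is positive and increasing in $x$, and the denominator is positive and decreasing. For AMH, $m$ is strictly monotone in $t$. For Gumbel, the rational function satisfies $\rho(w)\sim(\theta-1)/w$, so $e^w\rho(w)$ is eventually strictly increasing.

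Now let $\psi\in\Psi$ be analytic on $(0,\infty)$ and built from $t$ and constants by finitely many arithmetic operations, real exponentials and real logarithms. Functions built in this way are closed under differentiation. By a theorem of Hardy (1924), each one that is defined for all large $t$ is eventually positive, eventually negative or eventually zero. Hence $\psi''$ is eventually positive, and either A1 holds or $R$ is eventually a constant $2\theta$.

In the latter case, two integrations give $\psi''=\theta\psi'^2-\lambda\psi'+\gamma$ for large $t$, and so for all $t>0$ by analyticity. Since $\psi'\to0$, we have $\gamma=0$. Then $y=e^{-\theta\psi}$, or $y=\psi$ if $\theta=0$, solves $y''=-\lambda y'$. The conditions $\psi(0)=1$ and $\psi(\infty)=0$ give A2.

## Appendix B. Proofs of Lemmas

**Proof of Lemma 1.** Write $K=K^t$, with subscripts on $K$, $L$ and $\mu$ for partial derivatives. The function $K$ is symmetric, continuous on $[0,\infty]^2$ and zero on the axes. It is strictly increasing in each argument when the other is positive. On $(0,\infty)^2$ the derivatives $K_1,K_2,K_{12}$ are positive, and we set
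$$L=\log\frac{K_1}{K_2},\qquad\mu=\frac{K_{12}}{K_1K_2}>0 .$$
Let $\varepsilon=1$ if $R$ is increasing and $\varepsilon=-1$ if it is decreasing.

*Step 1: monotonicity along level curves.* Define $Q$ by $Q\circ\psi'=\psi''$ on $(t_0,\infty)$. Differentiating twice gives $Q''\circ\psi'=R$, so $\varepsilon Q''$ is strictly increasing. Let $a=\psi'(t+r)$, $b=\psi'(t+s)$ and $c=\psi'(t+r+s)$. Then $K_1=c-a$ and
$$\partial_r\log K_1=\frac{Q(c)-Q(a)}{c-a}=\int_0^1Q'\big(a+\xi(c-a)\big)\,d\xi .$$
Differentiate in $s$ and subtract the corresponding expression for $K_2=c-b$. This gives
$$L_{12}=Q(c)\int_0^1\xi\,\big\{Q''\big(a+\xi(c-a)\big)-Q''\big(b+\xi(c-b)\big)\big\}\,d\xi .$$
Hence $\varepsilon L_{12}>0$ for $r>s$. Also
$$K_2\mu_1-K_1\mu_2=\partial_r(\mu K_2)-\partial_s(\mu K_1)=L_{12}.$$
The left side is the derivative of $\mu$ along the tangent $(K_2,-K_1)$ to a level curve of $K$. Each level curve is the graph of a decreasing function on an interval and is symmetric about the diagonal. Since $\mu$ is symmetric, we obtain:

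$(*)$ Of two points on the same level curve of $K$, the one with the larger maximal coordinate has the strictly larger value of $\varepsilon\mu$.

*Step 2: ordering a solution.* Let $\mathbf r$ solve (3). If one $r_i$ is zero, then all are. Otherwise, for $i<j$,
$$K(r_j,s_i)=K(r_i,s_j)>K(r_i,s_i),$$
so $0<r_1<r_2<r_3\le\infty$. The identity
$$K(r_j,s_i)-K(s_j,s_i)=K(r_i,s_j)-K(s_i,s_j)$$
shows that the differences $r_j-s_j$ are all zero, all positive or all negative. In the last case $\mathbf r$ is finite, and we may interchange $\mathbf r$ and $\mathbf s$ in (3). It therefore suffices to exclude the case in which $r_j>s_j$ for all $j$.

*Step 3: excluding that case.* For $x\in[r_2,\infty]$, define $f(x)\in(0,x)$ by $K(r_1,f(x))=K(s_1,x)$, and let
$$\Delta(x)=K(s_2,x)-K(r_2,f(x)).$$
Both functions are continuous on $[r_2,\infty]$ and continuously differentiable at finite $x$. By (3), $f(r_j)=s_j$ for $j=2,3$, and $\Delta(r_2)=\Delta(r_3)=0$.

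Fix a finite $x\ge r_2$ and let $y=f(x)$. As $f'(x)=K_2(s_1,x)/K_2(r_1,y)$, the derivative $\Delta'(x)$ has the sign of
$$I=\log\frac{K_2(s_2,x)}{K_2(s_1,x)}-\log\frac{K_2(r_2,y)}{K_2(r_1,y)} .$$
Let $\mu^x(k)$ be the value of $\mu$ at the point of level $k$ with second coordinate $x$, and define $\mu^y(k)$ likewise. Since $\partial_r\log K_2=\mu K_1$, a change of variable gives
$$I=\int_{k_0}^{A}\mu^x(k)\,dk-\int_{k_0}^{B}\mu^y(k)\,dk,$$
where $k_0=K(s_1,x)=K(r_1,y)$, $A=K(s_2,x)$ and $B=K(r_2,y)$.

For $k_0<k<\min(A,B)$, the point defining $\mu^y(k)$ has first coordinate below $r_2\le x$ and second coordinate $y<x$. So $(*)$ gives $\varepsilon\{\mu^x(k)-\mu^y(k)\}>0$. If also $\varepsilon(A-B)\ge0$, the remaining part of the longer integral contributes a nonnegative amount to $\varepsilon I$, because $\mu>0$. Thus
$$\varepsilon\Delta(x)\ge0\quad\Longrightarrow\quad\varepsilon\Delta'(x)>0 .$$
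Starting from $\Delta(r_2)=0$, the function $\varepsilon\Delta$ is therefore strictly increasing on $[r_2,\infty]$. This contradicts $\Delta(r_3)=0$.

*Step 4: the Jacobian.* A null vector $\boldsymbol\delta$ satisfies $\delta_iK_1(s_i,s_j)=\delta_jK_1(s_j,s_i)$, that is, $\delta_i=\delta_j\exp L(s_j,s_i)$. If $\boldsymbol\delta\ne\mathbf 0$, then, since $L(s_2,s_2)=0$,
$$0=L(s_2,s_1)+L(s_3,s_2)-L(s_3,s_1)=\int_{s_2}^{s_3}\!\!\int_{s_1}^{s_2}L_{12}(r,s)\,ds\,dr .$$
By Step 1 the integral is nonzero, a contradiction. $\square$

**Proof of Lemma 2.** Let $t(v)=\varphi(\Lambda(v))$, $d_j(t)=\psi(t)-\psi(t+s_j)$ and $c=\max\{v:\Lambda(v)=0\}$. Then $T_jv=v-d_j(t(v))$. For $v>c$, the quantities $r_j(v)=t(T_jv)-t(v)\in[0,\infty]$ are continuous in $v$. With $t=t(v)$,
$$T_jT_iv=v-d_i(t)-d_j(t)+K^t(r_i(v),s_j).$$
Commutativity therefore says that $\mathbf r(v)$ solves (3).

The set $D=\{v:t_0<t(v)<\infty\}$ is a nonempty interval with left endpoint $c$. By Lemma 1 and continuity, either $\mathbf r\equiv\mathbf 0$ or $\mathbf r\equiv\mathbf s$ on $D$. In both cases $T_1$ maps $D$ into itself. In the first case $T_1^kv=v-kd_1(t(v))$ eventually becomes negative, which is impossible. So $t(T_1^kv)=t(v)+ks_1$ and $T_1^kv\to c$. Summing the steps gives
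$$v-c=\sum_{k\ge0}d_1\big(t(v)+ks_1\big)=\psi(t(v))=\Lambda(v),\qquad v\in D.$$

Let $v_*>c$ be maximal such that $\Lambda(v)=v-c$ on $[c,v_*]$. For $v\in(c,v_*]$ we have $T_jv=c+\psi(t(v)+s_j)\in(c,v)$, and so $r_j(v)=s_j$.

Suppose that $v_*<1$. For all $v$ slightly above $v_*$, both $T_1v$ and $T_2v$ lie in $(c,v_*)$. Applying $t(\cdot)$ to $T_2T_1v=T_1T_2v$ gives $r_1(v)+s_2=r_2(v)+s_1$. Thus $r_j(v)=s_j+\delta$ for $j=1,2$, with a common $\delta$. Writing $T_jv$ in two ways, with $t=t(v)$,
$$c+\psi(t+s_j+\delta)=v-\psi(t)+\psi(t+s_j),\qquad j=1,2 .$$
Subtracting these equations and using (2) gives $\delta=0$. Then $\Lambda(v)=\psi(t)=v-c$, contradicting the maximality of $v_*$. Hence $v_*=1$, and $\Lambda(1)=1$ forces $c=0$. $\square$

**Proof of Lemma 3.** Let $p_j=1-\chi(\sigma_j)$. Fix $i\in\{1,2\}$ and put $a=p_i/p_3\in(0,1)$. The hypothesis gives
$$\chi(t+\sigma_i)=(1-a)\chi(t)+a\chi(t+\sigma_3),\qquad t\ge0.\tag{8}$$
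Integrating $\chi(t)-\chi(t+\sigma_i)=a\{\chi(t)-\chi(t+\sigma_3)\}$ over $t\ge0$ yields $\int_0^{\sigma_i}\chi=a\int_0^{\sigma_3}\chi$. Since $\chi$ is strictly decreasing, $a>\sigma_i/\sigma_3$. By the intermediate value theorem, some $\lambda>0$ satisfies $1-e^{-\lambda\sigma_i}=a(1-e^{-\lambda\sigma_3})$. Then $e^{-\lambda t}$ also solves (8).

A continuous solution of (8) that tends to zero and is nonpositive on $[0,\sigma_i]$ is nonpositive everywhere. Otherwise (8) would fail when $t+\sigma_i$ is the last point at which the maximum is attained. Comparing $\chi$ with multiples of $e^{-\lambda t}$, we find that $\omega(t)=e^{\lambda t}\chi(t)$ lies between two positive constants. In particular $\lambda$ is the same for $i=1$ and $i=2$, so $p_j$ is proportional to $1-e^{-\lambda\sigma_j}$.

Put $\sigma_0=0$ and $z_j=e^{\lambda\sigma_j}$. The hypothesis now reads $\chi(t)-\chi(t+\sigma_j)=(1-z_j^{-1})k(t)$ for a continuous function $k$. With $\eta(t)=e^{\lambda t}\{\chi(t)-k(t)\}$, this is
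$$\omega(t+\sigma_j)=\omega(t)+(z_j-1)\eta(t),\qquad j=0,1,2,3.\tag{9}$$
So $\eta(t)^2$ is the second divided difference of the values $\omega(t+\sigma_j)^2$ at the nodes $z_0,z_1,z_2$. The weights of a divided difference sum to zero and $\omega$ is bounded. Hence $\int_0^\infty\eta^2<\infty$.

Since $\eta(t)=\{\omega(t+\sigma_1)-\omega(t)\}/(z_1-1)$, (9) shows that $\eta(t+\sigma_j)$ is also affine in $z_j$. Therefore $\sum_j\gamma_j\eta(t+\sigma_j)^2=0$, where the $\gamma_j$ are the weights of the third divided difference at $z_0,\dots,z_3$. Fix $\tau\ge0$, multiply by $(1-e^{-\lambda(t-\tau)})^2$ and integrate over $t>\tau$. We get
$$\int_0^\infty\eta(\tau+x)^2\,W(x)\,dx=0,\qquad W(x)=\sum_{j=0}^3\gamma_j\,(1-z_je^{-\lambda x})_+^2 .$$
The weights annihilate quadratics, so $W(x)=-X^{-2}\sum_j\gamma_j(z_j-X)_+^2$ with $X=e^{\lambda x}$. The last sum is a positive multiple of the quadratic B-spline with knots $z_0,\dots,z_3$, which is positive on $(z_0,z_3)$ and zero elsewhere (de Boor, 2001). Thus $\eta=0$ on $(\tau,\tau+\sigma_3)$ for every $\tau$. By (9), $\chi(t+\sigma_j)=\chi(t)/z_j$, and $t=0$ gives $1/z_j=\chi(\sigma_j)$. $\square$

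**Proof of Lemma 4.** Let $a=(1-e^{-s_1})/(1-e^{-s_2})\in(0,1)$. The function $e^{-\zeta t}$ satisfies the required linear relation exactly when $\zeta$ is a zero of
$$P(\zeta)=1-a-e^{-\zeta s_1}+ae^{-\zeta s_2}.$$
We count these zeros by the classical method for exponential sums (Langer, 1931).

On the real line, $e^{\zeta s_1}P(\zeta)$ is strictly convex and vanishes at $0$ and $1$. Hence $P'(1)\ne0$, and
$$|e^{-\zeta s_1}|>1-a+a|e^{-\zeta s_2}|\qquad\text{for }0<\operatorname{Re}\zeta<1.$$
So $P$ has no zeros in this strip. For $\operatorname{Re}\zeta\ge N$, with $N$ large, the constant term dominates instead.

Apply the argument principle to the rectangle $\frac12\le\operatorname{Re}\zeta\le N$, $|\operatorname{Im}\zeta|\le T$, with $T$ chosen to avoid zeros on the boundary. The left side contributes $2s_1T+O(1)$ to the change of argument, and the right side contributes $O(1)$. On each horizontal side, $\operatorname{Re}P$ is a nonzero combination of three real exponentials and so has at most two zeros. These sides therefore also contribute $O(1)$. The rectangle contains $s_1T/\pi+O(1)$ zeros, counted with multiplicity.

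A zero with $\operatorname{Re}\zeta=1$ gives equality in the triangle inequality, so $e^{-\zeta s_1}$ and $e^{-\zeta s_2}$ are both positive. Such a zero is simple, because $P'(\zeta)=P'(1)$. If $s_2/s_1$ is irrational, the only one is $\zeta=1$. If $s_2/s_1$ has denominator $k\ge2$ in lowest terms, the rectangle contains $s_1T/(k\pi)+O(1)$ of them.

In both cases, infinitely many zeros have $\operatorname{Re}\zeta>1$. The real and imaginary parts of the corresponding functions $e^{-\zeta t}$ span an infinite-dimensional space. Choose a nonzero finite combination $w$ with $w(0)=w(s_1)=0$. The linear relation at $t=0$ gives $w(s_2)=0$, and $w,w',w''$ are $o(e^{-t})$. $\square$
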